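# When Is √(TV_T) Optimal? Dynamic Regret of Query-Efficient Learners on Smooth Strongly Convex Stochastic Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

The dynamic optimal margin distribution machine has an $\widetilde O(\sqrt{TV_T})$ regret bound. Its optimality was inferred from a lower bound for learners that see one noisy gradient per round, whereas a learner that stores examples can evaluate each loss at many points. We study such learners on independent random losses in $\mathbb R^d$ that are smooth and strongly convex, with bounded gradient at the origin. Let $V\in[1,T]$ bound the function variation of the expected losses. With polynomially many value and gradient queries, the minimax dynamic regret is
$$\widetilde\Theta\big(T^{1/3}V^{2/3}+\min\{\sqrt d\,V,\sqrt{TV}\}\big).$$
Thus $\sqrt{TV}$ is nearly optimal from dimension $T/V$ on, and the dimension costs only logarithmic factors up to $(T/V)^{2/3}$. We also prove an $\Omega(\min\{d^{1/5}T^{1/5}V^{4/5},\sqrt{TV}\})$ lower bound for learners that see entire losses, so unlimited access does not move the threshold $(T/V)^{2/3}$, up to logarithms.

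## Introduction

Function variation is a standard measure of how much an environment changes. For strongly convex losses and one noisy gradient per round, Besbes, Gur, and Zeevi (2015) showed that the minimax dynamic regret has order $\sqrt{TV_T}$. Chen, Wang, and Wang (2019) extended this to other norms. Zhang et al. (2018) attained the rate up to logarithms without knowing $V_T$.

Zhang, Zhao, and Jin (2020) obtained the same bound for the optimal margin distribution machine (ODM), and cited the lower bound of Besbes et al. for its optimality. That lower bound does not cover their learner, which evaluates every loss at several points. If variation is measured on realized losses, as in their regret theorem, playing the previous minimizer is well known to give regret $O(1+V_T)$. The substantial question concerns random examples and the variation of the *risks*. This is the setting of the cited lower bound, with the restriction on feedback removed.

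Faster rates are known under a different assumption. If the minimizers have path length $P_T$, regret of order $T^{1/3}P_T^{2/3}$ is attainable (Baby and Wang 2019; Huang and Wang 2025). This rate is dimension-free for strongly convex losses (Wang et al. 2026), and Li et al. (2026) found its dimension factor for exp-concave losses. These results do not answer our question, because changing a risk by $\delta$ can move its minimizer by order $\sqrt\delta$. Brock and Nagler (2026) compare the two kinds of drift for weighted risk minimization.

In this paper we settle the question up to logarithms for smooth strongly convex losses and polynomially many queries. For a variation budget $1\le V\le T$ there are three regimes.

| Dimension | Minimax regret, up to logarithms |
|---|---|
| $d\le (T/V)^{2/3}$ | $T^{1/3}V^{2/3}$ |
| $(T/V)^{2/3}\le d\le T/V$ | $\sqrt d\,V$ |
| $d\ge T/V$ | $\sqrt{TV}$ |

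A second lower bound shows that the first threshold persists when entire losses are revealed, and that $\sqrt{TV}$ remains unavoidable for $d\ge(T/V)^{3/2}$. The upper bound applies to ODM on bounded data. The lower bounds concern the class of smooth strongly convex losses: they are built from ODM's insensitive band, but they are not single-example ODM losses. Throughout, we count queries and not running time.

We begin with the model, then describe the hard losses and the learner, and then analyze both. We close with the case that remains open.

## Preliminaries

We write $[m]=\{1,\dots,m\}$ and $[a]_+=\max\{a,0\}$. Vector norms are Euclidean, and $\operatorname{Lip}(q)$ is the Lipschitz constant of $q$. Tildes hide factors polylogarithmic in $dT$. Constants in upper bounds may depend on the smoothness parameter $\beta$.

### Margin Distribution

The ODM loss of an example $(x,y)$ is
$$\frac12\|w\|^2+\lambda\,\frac{[1-\theta-yw^\top x]_+^2+\mu[yw^\top x-1-\theta]_+^2}{(1-\theta)^2}.$$
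Fix $\beta\ge3$. We call $f:\mathbb R^d\to\mathbb R$ *admissible* if it is 1-strongly convex, its gradient is $\beta$-Lipschitz, $f(0)=0$, and $\|\nabla f(0)\|\le1$. For $\|x\|\le1$, the normalization $(f(Gw)-f(0))/G^2$ with $G=2\lambda/(1-\theta)$ makes the ODM loss admissible, with $\beta$ depending only on $\lambda,\mu,\theta$.

### Dynamic Environments

An environment is a sequence of distributions over admissible losses, fixed in advance. In round $t$ the learner chooses $w_t$, and then $f_t$ is drawn independently from the $t$-th distribution. The risk $F_t=\mathbb Ef_t$ has its minimizer $w_t^\star$ in the unit ball. Define
$$\text{D-Regret}_T=\sum_{t\in[T]}\mathbb E[F_t(w_t)-F_t(w_t^\star)],\qquad V_T=\sum_{t<T}\sup_{\|w\|\le2}|F_{t+1}(w)-F_t(w)|.$$
In our lower bounds all risks agree outside the unit ball, so the supremum could equally be taken over $\mathbb R^d$.

A *query* returns the value and gradient of any past loss at any point. Let $\mathcal R_Q$ be the minimax regret over environments with $V_T\le V$, for randomized learners making at most $Q$ queries in total. Let $\mathcal R_\infty\le\mathcal R_Q$ be the minimax regret when past losses are revealed entirely. We assume $1\le V\le T$ and put $\Lambda=T/V$.

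### Basic Tools

We use four standard facts.

- **(F1)** Let $z$ have density proportional to $e^{-U}$, where $U\in C^{1,1}$ and $\mathrm{Id}\preceq\nabla^2U\preceq W$ almost everywhere, for a constant matrix $W$. Then $\operatorname{Var}q(z)\le\mathbb E\|\nabla q(z)\|^2$, and $\Pr(\langle y,z-\mathbb Ez\rangle\ge r)\le e^{-r^2/(2\|y\|^2)}$ for $r>0$ (Bakry, Gentil, and Ledoux 2014). Also $W^{-1}\preceq\operatorname{Cov}z\preceq\mathrm{Id}$, where the lower bound is the Cramér–Rao inequality.
- **(F2)** A Euclidean martingale starting at zero, with $n$ increments of norm at most $b$, reaches norm $r$ with probability at most $2e^{-r^2/(2nb^2)}$ (Pinelis 1994).
- **(F3)** If $u$ is uniform on the unit sphere of $\mathbb R^D$ and $\|w\|\le1$, then $\Pr(|\langle u,w\rangle|\ge s)\le2e^{-Ds^2/2}$.
- **(F4)** There is an absolute constant $C_1$ such that, if $m\le P$ and $d\ge C_1m\log(eP/m)$, some $d\times P$ matrix $U$ satisfies $\frac12\|a\|^2\le\|Ua\|^2\le\|a\|^2$ for all $m$-sparse $a$ (Baraniuk et al. 2008).

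Let $\chi(w)=[1-\|w\|^2]_+^2$.

**Lemma 1.** *(a) Let $p\in C^1$ satisfy $p(0)=0$ and $\|\nabla p(0)\|\le a$, and let $\nabla p$ be $a$-Lipschitz on the unit ball. Then $\nabla(\chi p)$ is $21a$-Lipschitz on $\mathbb R^d$ and equals $\nabla p(0)$ at the origin.*

*(b) If $e:\mathbb R^d\to\mathbb R$ has a 2-Lipschitz gradient, then $\operatorname{Lip}(e)^2\le8\|e\|_\infty$.*

*Proof.* On the ball we have $|p|\le3a/2$, $\|\nabla p\|\le2a$, $\|\nabla\chi\|\le2$ and $\|\nabla^2\chi\|\le8$. The product rule gives (a), since $\chi$ and $\nabla\chi$ vanish on the sphere. For (b), the step $-\nabla e(w)/2$ decreases $e$ by at least $\|\nabla e(w)\|^2/4$, and no decrease exceeds $2\|e\|_\infty$. □

## The Proposed Constructions

### Hard Losses

The margin term of ODM vanishes on a band. We use an odd combination of the same squared hinges,
$$\varphi(x)=\tfrac12\operatorname{sign}(x)\big([|x|-1]_+^2-[|x|-2]_+^2\big).$$
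It vanishes on $[-1,1]$, has a 1-Lipschitz derivative, and satisfies $|x-\varphi(x)|\le3/2$. Subtracting $s\varphi(\langle u,w\rangle/s)$ from $\langle u,w\rangle$ therefore leaves a function of size $O(s)$ with the same gradient at the origin. The subtracted term is invisible where $|\langle u,w\rangle|<s$.

All our hard losses have the form
$$f(w)=\|w\|^2+c\,\chi(w)p(w),\qquad c=10^{-3},\tag{1}$$
where $p$ satisfies the hypotheses of Lemma 1(a) with $a=1$. By that lemma they are admissible.

### Gradient Estimator

The learner needs the gradient of a difference of two risks, which is a uniformly small function. We first describe an estimator that exploits this smallness.

Call $q$ *regular* if it vanishes outside the unit ball and has a 1-Lipschitz gradient. Then $|q|\le1$ and $\|\nabla q\|\le1$. Put
$$\iota=\log(4dT),\quad\varepsilon=(2T)^{-3},\quad J=\lfloor\log_2d\rfloor+1,\quad R=\lceil\log_2(2T)\rceil,\quad K=JR.$$
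A *$\sigma$-proxy* is a linear map $L$ from Lipschitz functions to $\mathbb R^d$ such that
$$\|Lq\|\le2\sqrt J\operatorname{Lip}(q)\ \text{ for all }q,\qquad\|Lq-\nabla q(0)\|\le\sigma\ \text{ for regular }q.$$
If a regular random function $p$ has mean $h$, then $\nabla p(0)-Lp$ estimates $\nabla h(0)$ with variance at most $\sigma^2$ and bias $-Lh$. We start from the 1-proxy $L=0$ and repeatedly halve $\sigma$ while keeping $Lh$ small.

To do this we move a probability measure so as to increase the average of $h$. The average is bounded, so the slope of $h$ under the measure must usually be small. We move the measure by almost linear tilts, which avoids the second-order noise term of stochastic gradient ascent. Linear tilts come from stochastic localization (Eldan 2013; Chen and Eldan 2022). The use of a control variate follows Johnson and Zhang (2013), and finding small averaged gradients by telescoping function values is related to Cutkosky, Mehta, and Orabona (2023).

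Let $\omega(x)=1+x$ for $x\ge-1/2$, and $\omega(x)=e^{2x+1}/2$ otherwise. Operators on a subspace are extended by zero on its orthogonal complement.

**Algorithm 1: One walk**

*Input:* a subspace $\mathcal E$ of dimension $D\ge1$, a $\sigma$-proxy $L$ with $\sigma\le1$, and regular functions $p_1,\dots,p_n$, where $n\le T$.

1. Let $\pi_1$ be the standard Gaussian on $\mathcal E$, and set
$$\kappa^2=\frac{D}{100\,\iota\,(n+D)},\qquad\gamma=\frac{\kappa}{4\sigma},\qquad\tau=\frac{\sigma}{6\sqrt{JD}}.$$
2. For $i=1,\dots,n$, let $m_i,\Sigma_i$ be the mean and covariance of $\pi_i$. If $\|m_i\|>\sqrt D$, leave the loop. Otherwise *execute step $i$*:
   - Let $\Pi_i$ project onto the eigenvectors of $\Sigma_i$ with eigenvalue at least $1/2$. Set $A_i=\Sigma_i^{-1}\Pi_i$ and
   $$S_iq=\tau^{-1}A_i\int(z-m_i)\,q(\tau z)\,d\pi_i(z).$$
   - Estimate $S_ip_i-\Pi_iLp_i$ by Monte Carlo, with root mean square error at most $\varepsilon$. Project the estimate onto the ball of radius $2\sigma$ in the range of $\Pi_i$, obtaining $v_i$.
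   - Set $y_i=\gamma A_iv_i$ and $d\pi_{i+1}\propto\omega(\langle y_i,z-m_i\rangle)\,d\pi_i$.
3. Draw $I$ uniformly from $[n]$. If step $I$ was executed, return $(S_I,\Pi_I)$. Otherwise report failure.

One walk handles more than half of the directions in $\mathcal E$. The next algorithm repeats it on the remaining directions.

**Algorithm 2: Gradient estimator**

*Input:* $K+1$ consecutive groups of $n$ regular functions.

1. Set $L=0$ and $\sigma=1$.
2. For each level $r=1,\dots,R$:
   - Set $\mathcal E=\mathbb R^d$ and $L'=0$.
   - For $j=1,\dots,J$, if $\mathcal E\ne\{0\}$, run Algorithm 1 on group $(r-1)J+j$. On failure go to line 3. Otherwise add $S_I$ to $L'$ and replace $\mathcal E$ by $\mathcal E\cap\ker\Pi_I$.
   - Set $L\leftarrow L'$ and $\sigma\leftarrow\sigma/2$.
3. Output the average $\hat g$ of $\nabla p(0)-Lp$ over group $K+1$, computed with root mean square error at most $\varepsilon$.

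### Dynamic Learner

Let $H=\lceil\beta\log(2T)\rceil$ and $N_0=2(K+1)$. We maintain several candidate learners. In rounds $t\le HN_0$ they all play zero. In a later round, each starts at zero and takes $H$ gradient steps of size $1/\beta$, projected onto the unit ball. It plays the last iterate.

Step $k\in[H]$, taken at a point $x$, uses only the rounds
$$t_i=t-k-(i-1)H,\qquad1\le i\le(t-1)/H.$$
Different steps use disjoint rounds, so these losses are independent of $x$. The candidates differ in their estimates of $\nabla F_t(x)$.

There is a *window candidate* for each power of two $N\le T$. It averages $\nabla f_{t_i}(x)$ over the available $i\le N$.

There is also one *multiscale candidate*. Let $N_*$ be the largest of $N_0,2N_0,4N_0,\dots$ not exceeding $(t-1)/H$. Put $C_\beta=42(1+\beta)$ and
$$(\mathcal Tq)(z)=\chi(z)\big(q(x+z)-q(x)\big)/C_\beta.$$
For each $N<N_*$ in this sequence, the functions $q_i=\mathcal T(f_{t_i}-f_{t_{N+i}})$, $i\in[N]$, are regular by Lemma 1. Shuffle them uniformly and give the first $N/2$ to Algorithm 2, with $n=N/N_0$. Project its output onto the ball of radius $4\sqrt{\iota/N}$ around $\frac1N\sum_i\nabla q_i(0)$, obtaining $\hat g_N$. The gradient estimate is
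$$\frac1{N_*}\sum_{i\le N_*}\nabla f_{t_i}(x)+\frac{C_\beta}2\sum_{N<N_*}\hat g_N.\tag{2}$$

As in dynamic ODM, the final prediction is the exponentially weighted average of the candidates. We use the learning rate $(1+\beta)^{-2}$.

## Theoretical Analysis

### Lower Bounds

We first reduce regret to estimation. Consider a prior over distributions of the function $p$ in (1). For each distribution write $\bar p=\mathbb Ep$ and $g=\nabla\bar p(0)$.

**Lemma 2.** *Let $n\le T$ and $s\le1$. Suppose that always $\|g\|^2\le1/n$ and $|\bar p|\le2s$ on the unit ball. Suppose also that, in a given access model, every estimator based on $n$ independent losses has Bayes risk $\mathbb E\|\hat g-g\|^2\ge1/(100n)$. Then the minimax regret in that model is $\Omega(\min\{T/n,V/s\})$.*

*Proof.* Let $F=\mathbb Ef$ have minimizer $w^\star$. Strong convexity gives $\|w^\star\|\le c\|g\|$. The equation $\nabla F(w^\star)=0$ and Lemma 1 then give $\|2w^\star/c+g\|\le21c\|g\|$. Hence, with $\hat g=-2w/c$,
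$$F(w)-F(w^\star)\ge\tfrac12\|w-w^\star\|^2\ge\frac{c^2}{16}\Big(\|\hat g-g\|^2-\frac{\|g\|^2}{1000}\Big).$$

Use $B=\lfloor\min\{T/n,V/s\}\rfloor\ge1$ blocks of length $n$, with an independent draw from the prior in each. Keep the last distribution in any remaining rounds. Then $V_T\le4csB\le V$. An estimator can simulate earlier blocks by itself, so every round in a block has expected regret $\Omega(1/n)$. The total is $\Omega(B)$ on average over the prior, and therefore for some fixed environment. □

The next bound is the standard two-point argument (compare Baby and Wang 2019).

**Lemma 3.** $\mathcal R_\infty=\Omega(T^{1/3}V^{2/3})$.

*Proof.* Take $n=\lceil\Lambda^{2/3}\rceil$ and $s=n^{-1/2}$. Let $p(w)=\xi\langle u,w\rangle$ for a fixed unit vector $u$, where $\xi\in\{\pm1\}$ has mean $s/2$ or $-s/2$ with equal prior probability. The divergence between the two laws of $n$ samples is at most $ns^2=1$. By Pinsker's inequality every test errs with probability at least $1/7$. The Bayes risk is thus at least $1/(28n)$, and Lemma 2 applies. □

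To obtain more regret from the same variation, we spread $g$ over $2n$ directions. Each sample reveals one of them, and the insensitive band conceals the others. Concealing random directions from queries is a standard technique in oracle complexity (Woodworth and Srebro 2016).

**Theorem 1.** *For all $d,Q\ge1$ and $1\le V\le T$,*
$$\mathcal R_Q=\Omega\Big(\min\Big\{V\sqrt{d/\log(4QT)},\ \sqrt{TV}\Big\}\Big).$$

*Proof.* Let $n_0=\frac12\sqrt{d/\log(4QT)}$. If $n_0<1$, Lemma 3 suffices. Otherwise set $n=\lfloor\min\{n_0,\sqrt\Lambda\}\rfloor$, $s=1/n$ and $M=2n\le d$. The prior draws a uniformly random orthonormal system $u_1,\dots,u_M$. A sample draws $X$ uniformly from $[M]$ and equals
$$p(w)=\langle u_X,w\rangle-\frac sM\sum_{j\in[M]}\varphi(\langle u_j,w\rangle/s).$$
Its gradient is $\frac12$-Lipschitz and has norm one at the origin. Moreover,
$$\bar p(w)=\frac1M\sum_{j\in[M]}\big(\langle u_j,w\rangle-s\varphi(\langle u_j,w\rangle/s)\big),\qquad g=\frac1M\sum_{j\in[M]}u_j,\tag{3}$$
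so $|\bar p|\le3s/2$ and $\|g\|^2=1/M$.

Condition on the $n$ sampled indices, and fix a set $\mathcal H$ of $n$ indices that were not sampled. Condition also on the estimator's randomness and on $u_j$ for $j\notin\mathcal H$. The remaining vectors form a uniform orthonormal system in a space of dimension $d-n\ge d/2$.

Run the estimator with the terms $j\in\mathcal H$ deleted from every sample. Its queries and its output are now deterministic. Let $\mathcal G$ be the event that $|\langle u_j,w\rangle|<s$ for all $j\in\mathcal H$ and all of these queries $w$ that lie in the unit ball. By (F3),
$$\Pr(\mathcal G^c)\le2Qn\,e^{-d/(4n^2)}\le\tfrac12.$$
Outside the unit ball every loss equals $\|w\|^2$. So on $\mathcal G$ the true run coincides with the modified run, by induction over the queries.

The event $\mathcal G$ is invariant under negating all hidden vectors. This operation preserves their law and negates $g_{\mathcal H}=\frac1M\sum_{j\in\mathcal H}u_j$. Therefore
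$$\mathbb E\|\hat g-g\|^2\ge\Pr(\mathcal G)\,\|g_{\mathcal H}\|^2\ge\frac1{8n}.$$
Since $Vn\le T/n$, Lemma 2 gives regret $\Omega(Vn)$. □

A learner that sees an entire loss can read off all the directions above. We therefore hide them among exponentially many decoys with random signs. The loss stays smooth because few terms are outside their bands at any one point. Feldman (2016) used exponentially many nearly orthogonal ridge functions in a lower bound for empirical risk minimization.

**Theorem 2.** *For all $d\ge1$ and $1\le V\le T$,*
$$\mathcal R_\infty=\Omega\big(\min\{d^{1/5}T^{1/5}V^{4/5},\ \sqrt{TV}\}\big).$$

*Proof.* Let $n=\lceil\max\{\Lambda^{1/2},(C_2\Lambda^4/d)^{1/5}\}\rceil$ for a large absolute constant $C_2$. We must show $\mathcal R_\infty=\Omega(T/n)$. If $n>\Lambda^{2/3}$, this follows from Lemma 3. Otherwise $s=n/\Lambda$ lies in $[1/n,1/\sqrt n]$. Set
$$M=2n,\qquad k=\frac1{ns^2}\ge1,\qquad N=\lceil4e^k\rceil,\qquad m=\lceil2/s^2\rceil=\lceil Mk\rceil.$$
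Then $M\le m\le MN$ and $m\log(eMN/m)=O(nk^2)=O(\Lambda^4/n^5)$. For large $C_2$, (F4) provides a matrix with columns $u_{j,i}$, for $j\in[M]$ and $i\in[N]$. The columns have norm at most one and pairwise distance at least one.

The prior draws $i_1,\dots,i_M$ independently and uniformly from $[N]$. A sample draws $X$ uniformly from $[M]$, together with independent signs $\zeta_{j,i}$. The mean of $\zeta_{j,i}$ is $\delta=1/(Ms)\le1/2$ if $i=i_j$, and zero otherwise. Put
$$p(w)=\langle u_{X,i_X},w\rangle-s^2\sum_{j,i}\zeta_{j,i}\,\varphi(\langle u_{j,i},w\rangle/s).$$

We first check smoothness. Any set of at most $m$ columns satisfies $\sum uu^\top\preceq\mathrm{Id}$. As $ms^2\ge2$, fewer than $m$ columns have $|\langle u,w\rangle|\ge s$ at a point $w$ of the unit ball. All other terms vanish near $w$, so $\nabla p$ is 1-Lipschitz near $w$. It is therefore 1-Lipschitz on the ball, and $\|\nabla p(0)\|\le1$. The mean is again (3), with $u_j=u_{j,i_j}$. Thus $|\bar p|\le3s/2$ and $\|g\|^2\le1/M$.

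Next choose a set $\mathcal H$ of $n$ unsampled indices as before. Reveal the sampled indices, all signs, and $i_j$ for $j\notin\mathcal H$. These data determine the $n$ losses. Given the data, the indices $i_j$ with $j\in\mathcal H$ are independent.

Comparison with unbiased signs shows that the data carry at most $n\delta^2=k/4$ nats about each such $i_j$. By Fano's inequality, any guess of $i_j$ is wrong with probability at least $1-(k/4+\log2)/\log N\ge1/2$. Since the columns are 1-separated, the Bayes risk of estimating $u_{j,i_j}$ is at least $1/8$. Posterior variances add, so the Bayes risk for $g$ is at least $n/(8M^2)=1/(32n)$. Finally $V/s=T/n$, and Lemma 2 completes the proof. □

### Upper Bound

We start with deterministic properties of a walk.

**Lemma 4.** *At every executed step of Algorithm 1:*

*(a) $\operatorname{rank}\Pi_i>D/2$.*

*(b) $\|S_iq\|\le2\operatorname{Lip}(q)$ for Lipschitz $q$, and $\|S_iq-\Pi_i\nabla q(0)\|\le\sigma/(2\sqrt J)$ for regular $q$.*

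*(c) $\|m_{i+1}-m_i-\gamma v_i\|\le2\varepsilon$, and for regular $h$,*
$$\Big|\int h(\tau z)\,d(\pi_{i+1}-\pi_i)-\gamma\tau\langle v_i,S_ih\rangle\Big|\le2\varepsilon\tau.$$

*Proof.* We have $\|A_i\|\le2$ and $\|y_i\|\le\kappa$. The function $\log\omega$ is $C^{1,1}$, with second derivative in $[-4,0]$. Hence (F1) applies to $\pi_i$ with $W=\mathrm{Id}+Y$, where $Y=4\sum_{l<i}y_ly_l^\top$. As $\operatorname{tr}Y\le4n\kappa^2<D/2$, fewer than $D/2$ eigenvalues of $Y$ exceed one. This gives (a).

By Cauchy–Schwarz and (F1),
$$\|S_iq\|\le2\Big(\int\|\nabla q(\tau z)\|^2d\pi_i\Big)^{1/2},$$
which gives the first part of (b). Also, $S_i$ maps $\langle a,\cdot\rangle$ to $\Pi_ia$. For regular $q$, apply the display to $q-\langle\nabla q(0),\cdot\rangle$. Since $\int\|z\|^2d\pi_i\le2D$, the result is at most $2\tau\sqrt{2D}\le\sigma/(2\sqrt J)$.

For (c), let $Z=\langle y_i,z-m_i\rangle$ and $\rho=\omega(Z)-1-Z$. Then $0\le\rho\le|Z|\mathbf 1_{[Z<-1/2]}$. By (F1), $\mathbb EZ^4\le16\kappa^4$ and $\Pr(Z<-1/2)\le e^{-1/(8\kappa^2)}$. Therefore
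$$\|\rho\|_{L^2(\pi_i)}\le2\kappa e^{-1/(32\kappa^2)}\le\varepsilon.$$
For any $\psi\in L^2(\pi_i)$, with moments taken under $\pi_i$,
$$\int\psi\,d(\pi_{i+1}-\pi_i)=\frac{\operatorname{Cov}(\psi,Z)+\operatorname{Cov}(\psi,\rho)}{1+\mathbb E\rho}.$$
This is within $2\varepsilon\sqrt{\operatorname{Var}\psi}$ of $\operatorname{Cov}(\psi,Z)$. Linear functions $\psi$ give the first claim, because $\Sigma_iy_i=\gamma v_i$. For $\psi(z)=h(\tau z)$, the variance is at most $\tau^2$ and $\operatorname{Cov}(\psi,Z)=\gamma\tau\langle v_i,S_ih\rangle$. □

By (a), $J$ successful walks exhaust $\mathbb R^d$. Their ranges are orthogonal, so by (b) a completed level of Algorithm 2 produces a $\sigma/2$-proxy. Part (b) also gives $\|S_ip_i-\Pi_iLp_i\|\le2\sigma$, so the projection defining $v_i$ does not increase the Monte Carlo error.

The next lemma is the source of the dimension dependence.

**Lemma 5.** *Let $h$ be a fixed regular function with $\|h\|_\infty\le\eta$. Suppose that each input of Algorithm 2 has conditional mean $h+e_i$ given the past, where $\mathbb E\|e_i\|_\infty\le\eta/\sqrt n$. Then*
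$$\mathbb E\|\hat g-\nabla h(0)\|^2=\widetilde O\Big(\frac{\eta\sqrt{n+d}}n+T^{-2}\Big).\tag{4}$$
*The algorithm uses $\operatorname{poly}(d,T)$ queries and does not need $\eta$.*

*Proof.* Each $e_i$ is a difference of regular functions, so Lemma 1(b) gives
$$\mathbb E\operatorname{Lip}(e_i)^2\le8\eta/\sqrt n.\tag{5}$$

*One walk.* Fix one of the first $K$ groups, and index its functions by $[n]$. Let $\mathbf 1_i$ indicate that a walk is run on it and that step $i$ is executed. This event and $S_i$ are determined before $p_i$ is read. Put $b=Lh$. The conditional mean of $v_i$ is
$$\bar v_i=S_ih-\Pi_ib+\nu_i,\qquad\|\nu_i\|\le4\sqrt J\operatorname{Lip}(e_i)+\varepsilon.$$
Telescoping Lemma 4(c) gives, on every sample path,
$$\frac1n\sum_i\mathbf 1_i\langle v_i,S_ih\rangle\le\frac{2\eta}{n\gamma\tau}+\frac{2\varepsilon}\gamma.$$
Here $1/(\gamma\tau)\le240\sqrt{J\iota(n+d)}$ and $1/\gamma\le40\sqrt{\iota(n+1)}$. Furthermore,
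$$\begin{aligned}2\langle\bar v_i,S_ih\rangle&=\|\bar v_i\|^2+\|S_ih\|^2-\|\Pi_ib-\nu_i\|^2\\&\ge\|\bar v_i\|^2+\|S_ih\|^2-\|\Pi_ib\|^2-\frac{\|b\|^2}{2K}-(1+2K)\|\nu_i\|^2.\end{aligned}$$
Take expectations and use (5). For a deterministic $\Gamma$ of the order in (4), we obtain
$$\mathbb E\big[\mathbf 1_I\big(\|S_Ih\|^2-\|\Pi_Ib\|^2+\|\bar v_I\|^2\big)\big]\le\frac{\mathbb E[\mathbf 1_I\|b\|^2]}{2K}+\Gamma.\tag{6}$$

*The bias.* Let $P_{\mathcal E}$ project onto $\mathcal E$. Let $\Phi_j$ be the value of $\|L'h\|^2+\|P_{\mathcal E}Lh\|^2$ after group $j$, frozen after a failure, with $\Phi_0=0$. The reset between levels does not change this value. By orthogonality, the walk on group $j$ satisfies
$$\Phi_j-\Phi_{j-1}=\mathbf 1_I\big(\|S_Ih\|^2-\|\Pi_Ib\|^2\big).$$
Whenever level $r$ is run, $\|b\|^2=\Phi_{(r-1)J}$. Let $\phi=\max_j\mathbb E\Phi_j$, which is finite. Summing (6) over groups gives $\phi\le\phi/2+K\Gamma$. Substituting back into (6), we get
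$$\phi\le2K\Gamma,\qquad\mathbb E[\mathbf 1_I\|\bar v_I\|^2]\le4K\Gamma.\tag{7}$$
For the final proxy, $\|Lh\|^2$ is one of $\Phi_0,\Phi_J,\dots,\Phi_{RJ}$. Thus $\mathbb E\|Lh\|^2\le2RK\Gamma$.

*The variance.* A walk can fail only if some $\|m_i\|>\sqrt D$. By Lemma 4(c) and $2n\varepsilon\le1/3$, one of two events must then occur.

The first is that the martingale with increments $\gamma\mathbf 1_i(v_i-\bar v_i)$ reaches norm $\sqrt D/3$. These increments have norm at most $\kappa$. Applying (F2) conditionally on the start of the walk bounds the probability by $2e^{-D/(18n\kappa^2)}\le\varepsilon$.

The second is that $\gamma\sum_i\mathbf 1_i\|\bar v_i\|\ge\sqrt D/3$. By Cauchy–Schwarz this implies
$$\frac1n\sum_i\mathbf 1_i\|\bar v_i\|^2\ge\frac D{9\gamma^2n^2}\ge\frac{\sigma^2}n.$$
The value of $\sigma$ assigned to a group is deterministic. So Markov's inequality and (7) give $(\sigma^2/n)\Pr(\text{this walk fails})\le4K\Gamma+\varepsilon$. Summing over groups, the final value of $\sigma$ satisfies
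$$\mathbb E\sigma^2/n\le4^{-R}+K(4K\Gamma+\varepsilon).$$

*The output.* Each term $\nabla p_i(0)-Lp_i$ in the last group has norm at most $\sigma$. Its conditional mean is $\nabla h(0)-Lh+\nabla e_i(0)-Le_i$. Orthogonality of martingale differences and (5) give
$$\mathbb E\|\hat g-\nabla h(0)\|^2=O\big(\mathbb E\sigma^2/n+\mathbb E\|Lh\|^2+J\eta/\sqrt n+\varepsilon^2\big),$$
which proves (4).

Finally, for regular $q$, a one-sample estimate of $S_iq$ has second moment at most $4D/\tau^2=\operatorname{poly}(d,T)$. Each proxy is a sum of at most $J$ such maps, so polynomially many queries give accuracy $\varepsilon$. □

We can now bound the regret.

**Theorem 3.** *In every environment with independent admissible losses, the dynamic learner uses $\operatorname{poly}(d,T)$ queries and, without knowing $V_T$, satisfies*
$$\text{D-Regret}_T=\widetilde O\Big(1+\min\big\{T^{1/3}V_T^{2/3}+\sqrt d\,V_T,\ \sqrt{TV_T}\big\}\Big).$$

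*Proof.* All predictions lie in the unit ball, so the regret is $O(T)$ and we may assume $V_T\le T$. Let $W_t(a)$ be the variation accumulated between rounds $\max\{1,t-a\}$ and $t$. Then $\sum_tW_t(a)\le aV_T$.

Fix a round $t>HN_0$ and a gradient step, and condition on its point $x$. Write $\bar F_N=\frac1N\sum_{i\le N}F_{t_i}$. Applying Lemma 1(b) to $\mathcal T(F_t-\bar F_N)$ gives
$$\|\nabla F_t(x)-\nabla\bar F_N(x)\|^2=O(W_t(NH)).\tag{8}$$
A window candidate therefore has mean squared gradient error
$$\Delta_t^2=\widetilde O\big(1/t+1/N+W_t(NH)\big).\tag{9}$$

For the multiscale candidate, fix $N<N_*$. Put $h_i=\mathbb Eq_i$, $h=\frac1N\sum_ih_i$ and $\eta=W_t(2NH)$. Then
$$\|h\|_\infty\le\eta,\qquad\sum_{l<N}\|h_{l+1}-h_l\|_\infty\le\eta,\qquad\frac{C_\beta}2\nabla h(0)=\nabla\bar F_N(x)-\nabla\bar F_{2N}(x).$$

Given the functions and indices drawn so far in the shuffle, the next function has mean $h+e$, the average of the remaining $h_i$. Let $\alpha_l$ and $\hat\alpha_l$ be the fractions of indices exceeding $l$ among all indices and among the remaining ones, respectively. Summation by parts gives
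$$e=\sum_{l<N}(\hat\alpha_l-\alpha_l)(h_{l+1}-h_l).$$
The remaining indices form a uniform subset of size at least $N/2\ge n$. The hypergeometric variance gives $\mathbb E|\hat\alpha_l-\alpha_l|\le1/\sqrt n$. Hence $\mathbb E\|e\|_\infty\le\eta/\sqrt n$, and Lemma 5 applies.

By (F2), the ball used to define $\hat g_N$ contains $\nabla h(0)$ with probability at least $1-T^{-2}$. On that event, projection does not increase the error and caps it at $8\sqrt{\iota/N}$. Otherwise the error is at most $2+4\sqrt{\iota/N}$. Since $n=N/N_0$,
$$\mathbb E\|\hat g_N-\nabla h(0)\|^2=\widetilde O\Big(\frac{\min\{1,W_t(2NH)\sqrt{N+d}\}}N+T^{-2}\Big).$$
The targets of the terms in (2) telescope to $\nabla\bar F_{N_0}(x)$, and there are $O(\log T)$ terms. With (8), the mean squared gradient error is at most
$$\Delta_t^2=\widetilde O\Big(\frac1t+W_t(N_0H)+\sum_{N<N_*}\frac{\min\{1,W_t(2NH)\sqrt{N+d}\}}N\Big).\tag{10}$$

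An exact projected gradient step contracts the distance to $w_t^\star$ by the factor $1-1/\beta$. By Minkowski's inequality, the last iterate is within $1/T+\Delta_t$ of $w_t^\star$ in root mean square. As $\nabla F_t(w_t^\star)=0$, its expected excess risk is $O(T^{-2}+\Delta_t^2)$. The first $HN_0$ rounds cost $\widetilde O(1)$ in total.

Summing (9) over $t$ gives $\widetilde O(1+T/N+NV_T)$, which is $\widetilde O(1+\sqrt{TV_T})$ for the best window. In the sum of (10), the first two terms contribute $\widetilde O(1+V_T)$. Each $N$ contributes, up to logarithms,
$$\min\{T/N,\,V_T\sqrt{N+d}\}\le T^{1/3}V_T^{2/3}+\sqrt d\,V_T.$$

Admissible losses are $(1+\beta)^{-2}$-exp-concave on the unit ball. On every sample path, the cumulative loss of the weighted average therefore exceeds that of each candidate by at most $(1+\beta)^2$ times the logarithm of the number of candidates (Cesa-Bianchi and Lugosi 2006, Section 3.3). All predictions in round $t$ are independent of $f_t$, so taking expectations completes the proof. □

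Combining Lemma 3 with Theorems 1 and 3 gives our main result.

**Theorem 4.** *Fix $\beta\ge3$. There is a constant $a_0$ such that, for every fixed $a\ge a_0$, all $d\ge1$, all $1\le V\le T$, and $Q=(2dT)^a$,*
$$\mathcal R_Q=\widetilde\Theta\big(T^{1/3}V^{2/3}+\min\{\sqrt d\,V,\sqrt{TV}\}\big).$$

For example, let $V=1$. The regret is of order $T^{1/3}$ up to dimension $T^{2/3}$, and then grows as $\sqrt d$ until it reaches $\sqrt T$ at dimension $T$, all up to logarithms. For general $V$, the first term in Theorem 2 equals $T^{1/3}V^{2/3}(d/\Lambda^{2/3})^{1/5}$. The growth beyond dimension $\Lambda^{2/3}$ thus occurs for every learner, however many queries it makes.

## Conclusions

For smooth strongly convex stochastic losses and polynomially many queries, we determined up to logarithms how far the $\sqrt{TV_T}$ bound can be improved in every dimension. For learners that see entire losses, our bounds match up to logarithms when $d\le(T/V)^{2/3}$ or $d\ge(T/V)^{3/2}$. Between these dimensions, Theorems 2 and 3 leave a polynomial gap. Closing it would decide whether superpolynomially many queries can reduce dynamic regret by a polynomial factor.

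## References

Baby, D., and Wang, Y.-X. 2019. Online forecasting of total-variation-bounded sequences. In *NeurIPS*.

Bakry, D.; Gentil, I.; and Ledoux, M. 2014. *Analysis and Geometry of Markov Diffusion Operators*. Springer.

Baraniuk, R.; Davenport, M.; DeVore, R.; and Wakin, M. 2008. A simple proof of the restricted isometry property for random matrices. *Constructive Approximation* 28(3):253–263.

Besbes, O.; Gur, Y.; and Zeevi, A. 2015. Non-stationary stochastic optimization. *Operations Research* 63(5):1227–1244.

Brock, T., and Nagler, T. 2026. Beyond discrepancy: Oracle drift in nonstationary weighted risk minimization. arXiv:2610.13598.

Cesa-Bianchi, N., and Lugosi, G. 2006. *Prediction, Learning, and Games*. Cambridge University Press.

Chen, X.; Wang, Y.; and Wang, Y.-X. 2019. Nonstationary stochastic optimization under $L_{p,q}$-variation measures. *Operations Research* 67(6).

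Chen, Y., and Eldan, R. 2022. Localization schemes: A framework for proving mixing bounds for Markov chains. In *FOCS*.

Cutkosky, A.; Mehta, H.; and Orabona, F. 2023. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. In *ICML*.

Eldan, R. 2013. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis* 23(2):532–569.

Feldman, V. 2016. Generalization of ERM in stochastic convex optimization: The dimension strikes back. In *NIPS*.

Huang, C., and Wang, K. 2025. A stability principle for learning under nonstationarity. *Operations Research* 73(6):3044–3064.

Johnson, R., and Zhang, T. 2013. Accelerating stochastic gradient descent using predictive variance reduction. In *NIPS*.

Li, Y.; Wu, W.; Zhang, H.; et al. 2026. Dimension-optimal dynamic regret in exp-concave online learning. arXiv:2610.20187.

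Pinelis, I. 1994. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability* 22(4):1679–1706.

Wang, Y.; Yang, W.; Yang, S.; Jiang, W.; Wan, Y.; and Zhang, L. 2026. From switching to dynamic regret: A simple reduction via unbiased random sequences. arXiv:2609.20968.

Woodworth, B., and Srebro, N. 2016. Tight complexity bounds for optimizing composite objectives. In *NIPS*.

Zhang, L.; Yang, T.; Jin, R.; and Zhou, Z.-H. 2018. Dynamic regret of strongly adaptive methods. In *ICML*.

Zhang, T.; Zhao, P.; and Jin, H. 2020. Optimal margin distribution learning in dynamic environments. In *AAAI*.
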